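# The Price of Tuning the Adaptive Group LAD-LASSO by Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive group LAD-LASSO has the oracle property without moment conditions on the errors, provided that its tuning parameter vanishes at a suitable rate. Lilly and Billor, however, choose this parameter by a BIC built on squared residuals. This paper asks which properties survive that choice. We consider a fixed number of centered predictors with four moments, independent of errors that have a positive density at their median zero. Suppose that the degrees of freedom fall or stay constant when shrinkage begins, as they do for equal group sizes and the usual weights. Then no criterion increasing in the residual sum of squares and the degrees of freedom, minimized along the solution path, gives the oracle property or a better rate than least squares. The same holds for squared-error cross-validation. For the BIC with finite error variance we find the exact limit law, in which half of one coordinate is effectively estimated by least squares. We also give necessary and sufficient conditions for consistent selection. Under Cauchy errors the BIC selects the empty model with probability tending to one, whereas the AIC selects consistently exactly when the variance is infinite and $tP(|\varepsilon|>t)\to0$. Absolute residuals with a median scale restore the oracle property with no tail condition.

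Keywords: **Group LAD-LASSO, Tuning parameter selection, Oracle property, Heavy-tailed errors**

## 1 Introduction

A penalized regression method has two parts: an objective function that produces a path of fits, and a rule that picks one of them. Robustness is usually proved for the first part, with the tuning parameter assumed to lie in a convenient range. The estimator that is reported depends on both.

The group LASSO (Yuan and Lin, 2006) selects predictors in groups, and adaptive weights give it the oracle property (Zou, 2006; Wang and Leng, 2008). The least absolute deviation (LAD) loss protects such methods against outlying responses (Wang, Li and Jiang, 2007). Lilly and Billor combine these ideas in the adaptive group LAD-LASSO, and Ciuperca (2019) treats the quantile version. The oracle theorem of Lilly and Billor assumes that the penalty on the relevant groups is $o_p(n^{-1/2})$. In their computations the penalty is chosen by the least squares BIC.

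Several things are known about tuning when the criterion uses the same loss as the fit. With light-tailed errors, criteria of BIC type select consistently and criteria of AIC type overfit (Wang, Li and Tsai, 2007; Zhang, Li and Tsai, 2010). Machado (1993) and Lee, Noh and Park (2014) give consistent criteria for robust and quantile losses. The advice that a robust fit needs a robust criterion is also well established (Ronchetti and Staudte, 1994; Ronchetti, Field and Blanchard, 1997; Leung, 2005). More recently, Dæhlen, Hjort and Hobæk Haff (2026) have studied how tuning affects limit distributions. We know of no earlier work that determines the rate, the limit law or the exact tail conditions for a sparse LAD fit tuned with a different loss.

The mechanism is as follows. Adaptive weights remove the irrelevant groups at a penalty much smaller than $n^{-1/2}$. From there the path is nearly a half-line that starts at the oracle LAD estimator. (A penalty of order $n^{-1/2}$ causes a first-order shift, as in Knight and Fu, 2000.) The selected groups do not change along this half-line, so a squared-error criterion moves toward the point closest to the least squares estimator. We show that, under a monotonicity condition on the degrees of freedom, no choice of complexity penalty prevents this. We then determine what the usual criteria do.

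Section 2 defines the estimator and the tuning rules, and Section 3 states the results. Section 4 evaluates the limit law in examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 Adaptive Group LAD-LASSO

Consider the model

$$y_i=x_i^T\beta^*+\varepsilon_i,\qquad i=1,\dots,n,$$

where the $p$ predictors form $K$ groups of sizes $p_1,\dots,p_K$. The groups and $\beta^*$ do not depend on $n$. The first $k_0$ groups are nonzero and contain $p_0$ coefficients, and the others are zero, with $1\le k_0<K$. Subscripts $a$ and $b$ denote these two parts of a vector, and $\|\cdot\|$ is the Euclidean norm.

Let $\tilde\beta$ be an unpenalized LAD estimator, and fix $\gamma>0$. The adaptive group LAD-LASSO $\hat\beta(\lambda)$ is a minimizer of

$$Q_\lambda(\beta)=\frac12\sum_{i=1}^n|y_i-x_i^T\beta|+n\lambda\sum_{k=1}^K w_k\|\beta_k\|,\qquad w_k=\|\tilde\beta_k\|^{-\gamma}. \tag{1}$$

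A group with $\tilde\beta_k=0$ is dropped. The *path* is the set of all minimizers for all $\lambda\ge0$. Following Yuan and Lin (2006), Lilly and Billor define the degrees of freedom by

$$df(\beta)=\sum_{k=1}^K I\{\beta_k\ne0\}+\sum_{k=1}^K(p_k-1)\frac{\|\beta_k\|}{\|\tilde\beta_k\|}. \tag{2}$$

### 2.1 Tuning Parameter Selection

Given a tuning loss $\rho$, put $L(\beta)=\sum_i\rho(y_i-x_i^T\beta)$. We consider the criteria

$$L(\beta)+\theta_n\,df(\beta), \tag{3}$$

where $\theta_n>0$ may be random, and

$$\log\{L(\beta)/n\}+c_n\,df(\beta)/n. \tag{4}$$

In (4) we assume that, for large $n$, the numbers $c_n$ are positive and nondecreasing and $c_n/n^{1/4}$ is nonincreasing. The BIC of Lilly and Billor is (4) with $\rho(u)=u^2$ and $c_n=\log n$, and the AIC has $c_n=2$. Both (3) and (4) are minimized over the path. For a design of full rank the path is compact and $df$ is lower semicontinuous, so minimizers exist.

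Our first theorem covers many more rules and allows a grid. Let $G_n\subset[0,\infty)$ be a possibly random set of candidate values. Assume that, for some constant $C_0>1$, with probability tending to one $G_n$ meets $[\lambda,C_0\lambda]$ for every $\lambda\in[n^{-1/2},1/C_0]$. The half-line qualifies, and so does a geometric grid of bounded ratio covering this range.

A fit $\hat\beta$ on the path is *admissible* if there is no $\lambda\in G_n$ with

$$L(\hat\beta(\lambda))<L(\hat\beta)\quad\text{and}\quad df(\hat\beta(\lambda))\le df(\hat\beta).$$

Every criterion that is strictly increasing in $L$ and nondecreasing in $df$ returns an admissible fit, even if its form depends on the data. Examples are (3), (4), generalized cross-validation, and $C_p$ with any positive estimate of scale.

For *$J$-fold cross-validation*, fix $J\ge2$ and a partition $I_1,\dots,I_J$ of the indices with $|I_j|/n\to1/J$. Let $\hat\beta^{(j)}(\lambda)$ be the estimator (1), weights included, computed from the sample without $I_j$. The output is $\hat\beta(\hat\lambda)$, where $\hat\lambda$ is assumed to attain the minimum over $G_n$ of

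$$\sum_{j=1}^J\sum_{i\in I_j}\rho\big(y_i-x_i^T\hat\beta^{(j)}(\lambda)\big).$$

## 3 Theoretical Properties

The following assumptions are in force in Theorems 1–5.

- The pairs $(x_i,\varepsilon_i)$ are iid, and $x_i$ is independent of $\varepsilon_i$. Also $Ex_i=0$, $E\|x_i\|^4<\infty$, and $\Sigma=Ex_ix_i^T$ is positive definite.
- The error distribution function $F$ is continuous, with $F(0)=1/2$ and $F'(0)=f(0)>0$.
- The loss $\rho$ is convex, zero at the origin and positive elsewhere. Its right derivative $\psi$ satisfies $|\psi(u+z)-\psi(u)|\le C(1+|z|)$. The function $m(z)=E\{\psi(\varepsilon+z)-\psi(\varepsilon)\}$ has a derivative $h>0$ at zero.

No moments of $\varepsilon$ are assumed. The third condition always holds for $u^2$ (with $h=2$), for $|u|$ (with $h=2f(0)$), and for Huber's loss.

Call $\rho$ *mismatched* if $\psi(\varepsilon)$ is not almost surely a constant multiple of $\operatorname{sgn}\varepsilon$. The squared and Huber losses are always mismatched. If the errors have full support, so is every loss other than a multiple of $|u|$.

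Let $\Sigma_a$ be the relevant block of $\Sigma$, and put $\tau=1/\{2f(0)\}$. An estimator is *selection consistent* if its nonzero groups are exactly the first $k_0$ with probability tending to one. It has the *oracle property* if, in addition,

$$\sqrt n(\hat\beta_a-\beta_a^*)\to_d N(0,\tau^2\Sigma_a^{-1}).$$

This is the limit law of LAD regression on the true model (Pollard, 1991).

Write $\langle u,v\rangle=u^T\Sigma_av$. Define $g,d\in\mathbb R^{p_0}$ group by group, and then $e$ and $\kappa$, by

$$g_k=\frac{\beta_k^*}{\|\beta_k^*\|^{1+\gamma}},\qquad d_k=\frac{(p_k-1)\beta_k^*}{\|\beta_k^*\|^2},\qquad e=\frac{\Sigma_a^{-1}g}{(g^T\Sigma_a^{-1}g)^{1/2}},\qquad \kappa=d^Te.$$

Then $\langle e,e\rangle=1$. The path leaves the oracle estimator in the direction $-e$, and $df$ falls at rate $\kappa$ in that direction. Our monotonicity condition is

$$d=0\quad\text{or}\quad\kappa>0. \tag{M}$$

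It holds whenever $\gamma=1$ and the relevant groups have equal sizes, because $d$ is then a nonnegative multiple of $g$. These are the choices used by Lilly and Billor. It also holds if $k_0=1$ or if $\Sigma_a$ is block diagonal.

Finally, put

$$s_n^2=1+\frac1n\sum_{i=1}^n\psi(\varepsilon_i)^2,\qquad r_n=\frac{s_n}{\sqrt n}.$$

For the squared loss, the error of ordinary least squares is $O_p(r_n)$.

### 3.1 Limits on Every Criterion

**Theorem 1.** *(Mismatched Tuning) Let $\rho$ be mismatched. Suppose either that $\hat\beta$ is admissible and (M) holds, or that $\hat\beta$ is chosen by $J$-fold cross-validation.*

*(a) If $\hat\beta-\beta^*=O_p(a_n)$, where $n^{-1/2}\le a_n\to0$, then $r_n=O_p(a_n)$.*

*(b) The estimator $\hat\beta$ does not have the oracle property.*

*In particular, for $\rho(u)=u^2$, any such rate attained by $\hat\beta$ is also attained by least squares. Root-$n$ consistency requires $E\varepsilon^2<\infty$, and consistency requires $tP(|\varepsilon|>t)\to0$ as $t\to\infty$.*

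Thus, under Cauchy errors, none of these squared-error rules gives a consistent estimator, although the path contains one with the oracle property. Part (b) shows that even a robust loss such as Huber's does not preserve the oracle limit. Oracle theorems for prescribed tuning sequences are not contradicted: the selected $\lambda$ fails their hypotheses.

### 3.2 Behavior of Information Criteria

Define

$$U_n=\frac{\tau}{n}\Sigma_a^{-1}\sum_ix_{ia}\operatorname{sgn}\varepsilon_i,\qquad V_n=\frac1{nh}\Sigma_a^{-1}\sum_ix_{ia}\psi(\varepsilon_i).$$

These are the linear approximations to the errors of the LAD fit and the $\rho$-fit on the true model.

**Theorem 2.** *(Expansion) Let $\hat\beta$ minimize (3). Suppose that $r_n\to_p0$, $\theta_n/s_n\to_p\infty$ and $\theta_n/n\to_p0$. Put*

$$\Delta_n=\langle e,U_n-V_n\rangle+\frac{\kappa\theta_n}{nh},\qquad q_n=r_n+\frac{\|d\|\theta_n}{n}.$$

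*Then $\hat\beta$ is selection consistent and*

$$\hat\beta_a-\beta_a^*=U_n-(\Delta_n)_+\,e+o_p(q_n). \tag{5}$$

*For each $\eta>0$, the remainder is $o_p(n^{-1/2})$ on the event $\{\Delta_n\le-\eta q_n\}$.*

The two terms of $\Delta_n$ have different causes. The first comes from the mismatch of losses. The second is specific to groups: formula (2) rewards shrinking a group even when that group stays in the model.

Theorem 2 also shows that (M) cannot be dropped from Theorem 1. If $\kappa<0$, $E\psi(\varepsilon)^2<\infty$ and $\theta_n=n^{3/4}$, then $\Delta_n/q_n$ has a negative limit, so the oracle property holds. An example with $\kappa<0$ has $\gamma=1$, $\beta_1^*=1/3$, $\beta_2^*=(1,0)^T$ and $(\Sigma_a)_{ij}=0.5^{|i-j|}$.

**Theorem 3.** *(Selection Consistency) Let $\rho$ be mismatched or equal to $|u|$, and let $\hat\beta$ minimize (4). Then $\hat\beta$ is selection consistent if and only if both of the following hold:*

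*(i) $c_n\to\infty$ or $E\rho(\varepsilon)=\infty$;*

*(ii) $nP\{\rho(\varepsilon)>n^2/c_n\}\to0$.*

*If the quantity in (ii) tends to infinity, then $P(\hat\beta=0)\to1$.*

The least squares BIC is therefore selection consistent exactly when $nP(|\varepsilon|>n/\sqrt{\log n})\to0$. For Cauchy errors this quantity grows like $\sqrt{\log n}$, so the empty model is eventually selected, whatever the fixed signal.

The least squares AIC is selection consistent exactly when $E\varepsilon^2=\infty$ and $tP(|\varepsilon|>t)\to0$. Heavy tails raise the price it charges for a group, while the LAD coefficients of irrelevant groups remain of order $n^{-1/2}$. Knight (1989) found a related consistency of the AIC in autoregressions with infinite variance.

The collapse to the empty model also occurs in finite samples.

**Proposition 1.** *(One Outlier) Fix a design with $|x_1^Tv|<\sum_{i\ge2}|x_i^Tv|$ for all $v\ne0$, and fix $y_2,\dots,y_n$. The path stays bounded as $y_1$ varies, but the least squares BIC selects $\hat\beta=0$ whenever $|y_1|$ is large enough.*

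We now give the limit law of the procedure of Lilly and Billor. Write $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$.

**Theorem 4.** *(Limit Distribution) Let $\hat\beta$ minimize (4) with $\rho(u)=u^2$ and $c_n=\log n$.*

*(a) If $\sigma^2=E\varepsilon^2<\infty$, then $\hat\beta$ is selection consistent and*

$$\sqrt n(\hat\beta_a-\beta_a^*)\to_d W=U-\langle e,U-V\rangle_+\,e,$$

*where $(U,V)$ is centered normal with covariance*

$$\begin{pmatrix}\tau^2&\tau E|\varepsilon|\\ \tau E|\varepsilon|&\sigma^2\end{pmatrix}\otimes\Sigma_a^{-1}.$$

*With $\omega^2=E(|\varepsilon|-\tau)^2>0$,*

$$EW=-\frac{\omega}{\sqrt{2\pi}}\,e,\qquad E\langle W,W\rangle=\Big(p_0-\frac12\Big)\tau^2+\frac12\sigma^2. \tag{6}$$

*The law of $|\langle e,W\rangle|$ is the equal mixture of the laws of $\tau|Z|$ and $\sigma|Z|$, where $Z\sim N(0,1)$.*

*(b) Suppose that the predictors are normal, $E\varepsilon^2=\infty$, and $nP(|\varepsilon|>n/\log n)\to0$. Then $\hat\beta$ is selection consistent, and there are events $E_n$ of probability $1/2$ such that*

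$$\sqrt n(\hat\beta_a-\beta_a^*)\to_dN(0,\tau^2\Sigma_a^{-1})\quad\text{given }E_n,$$

$$\frac{n}{\|\boldsymbol\varepsilon\|}(\hat\beta_a-\beta_a^*)\to_d-|Z|\,e\quad\text{given }E_n^c.$$

The oracle value of the second expression in (6) is $p_0\tau^2$. Tuning therefore replaces exactly half a coordinate of LAD risk by least squares risk. With infinite variance, the estimator behaves like the oracle in half of all samples and converges at the slower least squares rate in the other half.

### 3.3 Tuning by Absolute Residuals

**Theorem 5.** *(Oracle Property) Let $\rho(u)=|u|$.*

*(a) Let $\hat\beta$ minimize (4), with $c_n\to\infty$. If all relevant groups have size one, the oracle property holds if and only if $nP(|\varepsilon|>n^2/c_n)\to0$. If $\kappa>0$, it holds if and only if $nP(|\varepsilon|>n^{3/2}/c_n)\to0$.*

*(b) Let $\hat\sigma$ be the median of the values $|y_i-x_i^T\tilde\beta|$. Every minimizer over the path of*

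$$\sum_i|y_i-x_i^T\beta|+\hat\sigma\,(\log n)\,df(\beta) \tag{7}$$

*has the oracle property.*

Matching the loss is thus not quite enough if the logarithm is kept. When $P(|\varepsilon|>t)\asymp t^{-\alpha}$ and $c_n=\log n$, the requirement is $\alpha>1/2$ for ungrouped predictors and $\alpha>2/3$ for groups with $\kappa>0$. Criterion (7) needs neither a tail condition nor (M).

## 4 Numerical Illustration

The uncontaminated simulation design of Lilly and Billor has normal predictors and one relevant group of size three. Table 1 evaluates Theorem 4 for that design. The entries are computed from the limit formulas and are not simulation results.

The bias is $E\langle e,W\rangle/\tau$, and the risk ratio is $E\langle W,W\rangle/(3\tau^2)$. The coverage is that of the nominal 95% oracle interval $\langle e,\hat\beta_a\rangle\pm1.96\tau/\sqrt n$ for $\langle e,\beta_a^*\rangle$. In this design the contrast is proportional to the component of the coefficient vector along $\beta_a^*$.

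Table 1: Limiting behavior under the least squares BIC

| Errors | Bias | Risk ratio | Coverage |
|---|---|---|---|
| $N(0,1)$ | −0.24 | 0.94 | 0.968 |
| $t_5$ | −0.29 | 0.99 | 0.952 |
| $t_3$ | −0.40 | 1.10 | 0.913 |
| $0.9N(0,1)+0.1N(0,10^2)$ | −0.85 | 1.79 | 0.768 |
| $t_2$ | no root-$n$ limit | no root-$n$ limit | 0.475 |

The mismatch lowers the risk when least squares is more efficient than LAD. It raises the risk in the cases where LAD is the better choice.

## 5 Conclusions

The loss used to tune the adaptive group LAD-LASSO enters its first-order behavior. Under our assumptions and (M), every admissible squared-error rule loses the oracle property and any advantage in rate over least squares. This can happen while the correct groups are selected with probability tending to one, so selection frequencies need not reveal it. Criterion (7) removes the problem at almost no computational cost.

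The results concern exact minimizers, fixed dimension and fixed coefficients. They do not cover $p>n$ or contamination of the predictors.

## References

[1] Ciuperca, G. 2019. Adaptive group LASSO selection in quantile models. Statistical Papers 60:173-197

[2] Dæhlen, I., Hjort, N. L., and Hobæk Haff, I. 2026. The asymptotic effect of tuning parameters. arXiv:2603.27679

[3] Knight, K. 1989. Consistency of Akaike's information criterion for infinite variance autoregressive processes. Annals of Statistics 17:824-840

[4] Knight, K. and Fu, W. 2000. Asymptotics for lasso-type estimators. Annals of Statistics 28:1356-1378

[5] Lee, E. R., Noh, H., and Park, B. U. 2014. Model selection via Bayesian information criterion for quantile regression models. Journal of the American Statistical Association 109:216-229

[6] Leung, D. H.-Y. 2005. Cross-validation in nonparametric regression with outliers. Annals of Statistics 33:2291-2310

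[7] Lilly, K. and Billor, N. Robust Group LASSO Methods. Manuscript

[8] Machado, J. A. F. 1993. Robust model selection and M-estimation. Econometric Theory 9:478-493

[9] Pollard, D. 1991. Asymptotics for least absolute deviation regression estimators. Econometric Theory 7:186-199

[10] Roberts, C. 1966. A correlation model useful in the study of twins. Journal of the American Statistical Association 61:1184-1190

[11] Ronchetti, E., Field, C., and Blanchard, W. 1997. Robust linear model selection by cross-validation. Journal of the American Statistical Association 92:1017-1023

[12] Ronchetti, E. and Staudte, R. G. 1994. A robust version of Mallows's $C_p$. Journal of the American Statistical Association 89:550-559

[13] van der Vaart, A. W. and Wellner, J. A. 1996. Weak Convergence and Empirical Processes. Springer, New York

[14] Wang, H. and Leng, C. 2008. A note on adaptive group lasso. Computational Statistics & Data Analysis 52:5277-5286

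[15] Wang, H., Li, G., and Jiang, G. 2007. Robust regression shrinkage and consistent variable selection through the LAD-Lasso. Journal of Business & Economic Statistics 25:347-355

[16] Wang, H., Li, R., and Tsai, C.-L. 2007. Tuning parameter selectors for the smoothly clipped absolute deviation method. Biometrika 94:553-568

[17] Yuan, M. and Lin, Y. 2006. Model selection and estimation in regression with grouped variables. Journal of the Royal Statistical Society Series B 68:49-67

[18] Zhang, Y., Li, R., and Tsai, C.-L. 2010. Regularization parameter selections via generalized information criterion. Journal of the American Statistical Association 105:312-323

[19] Zou, H. 2006. The adaptive lasso and its oracle properties. Journal of the American Statistical Association 101:1418-1429

## 6 Appendix

### 6.1 Preliminary Lemmas

All choices of minimizers are taken to be measurable. For random $Y_n\ge0$, the notation $X_n=o_p(Y_n)$ means that $\|X_n\|\le\xi_nY_n$ with probability tending to one, for some $\xi_n\to_p0$. The meaning of $O_p$ is analogous. Constants $c,C>0$ may change from line to line.

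Put $L^*=L(\beta^*)$ and $T_n=\sum_ix_i\psi(\varepsilon_i)$. Since the predictors are centered,

$$E(\|T_n\|^2\mid\boldsymbol\varepsilon)=\operatorname{tr}(\Sigma)\sum_i\psi(\varepsilon_i)^2,\qquad\text{so}\qquad T_n=O_p(nr_n). \tag{8}$$

The same order bound holds for the sum over any fold. Convexity and the growth condition on $\psi$ give

$$0\le\rho(u-z)-\rho(u)+z\psi(u)\le C|z|(1+|z|). \tag{9}$$

Taking $z=\psi(u)/(2C)$ and using $\rho\ge0$, we obtain

$$\psi(u)^2\le C'\{1+\rho(u)\}. \tag{10}$$

The first lemma is a standard linearization. It applies to the absolute loss as well as to the tuning loss.

**Lemma 1.** *For any random $\delta_n\to_p0$,*

$$\frac1n\sum_ix_i\psi(\varepsilon_i-x_i^T\delta_n)=\frac{T_n}n-h\Sigma\delta_n+o_p(n^{-1/2}+\|\delta_n\|), \tag{11}$$

$$L(\beta^*+\delta_n)-L^*=-T_n^T\delta_n+\frac{nh}2\delta_n^T\Sigma\delta_n+o_p(1+n\|\delta_n\|^2). \tag{12}$$

*For every $\eta>0$ there is $c_\eta>0$ such that, with probability tending to one,*

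$$L(\beta^*+\delta)-L^*\ge(nc_\eta-\|T_n\|)\|\delta\|\quad\text{for all }\|\delta\|\ge\eta. \tag{13}$$

*Proof.* Consider the functions $x\{\psi(\varepsilon-x^T\delta)-\psi(\varepsilon)\}$ for $\|\delta\|\le1$. Because $\psi$ is monotone, each coordinate forms a VC-subgraph class. The envelope $C\|x\|(1+\|x\|)$ is square integrable, so these classes are Donsker (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18 and Theorems 2.5.2 and 2.6.7).

Continuity of $m$ at zero implies that $\psi$ is almost surely continuous at $\varepsilon$. The functions therefore tend to zero in $L^2$ as $\delta\to0$. Hence their centered averages are $o_p(n^{-1/2})$, uniformly over any shrinking ball. Since $|m(z)|\le C|z|$, dominated convergence shows that their mean is

$$E\{x\,m(-x^T\delta)\}=-h\Sigma\delta+o(\|\delta\|).$$

This proves (11) uniformly over shrinking balls. Integration along the segment from $0$ to $\delta_n$ gives (12).

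The function $B_n(\delta)=n^{-1}\{L(\beta^*+\delta)-L^*+T_n^T\delta\}$ is convex and vanishes at zero. By (9) and the law of large numbers, it converges pointwise to $E\int_0^{-x^T\delta}m(z)\,dz$, which is positive for $\delta\neq0$. By convexity the convergence is uniform on compact sets. For $\|\delta\|\ge\eta$ we have $B_n(\delta)\ge(\|\delta\|/\eta)\min_{\|u\|=\eta}B_n(u)$, which gives (13). ∎

We also use the representation

$$\tilde\beta-\beta^*=\frac\tau n\Sigma^{-1}\sum_ix_i\operatorname{sgn}\varepsilon_i+o_p(n^{-1/2}),$$

which follows from Lemma 1 for the absolute loss (see also Pollard, 1991). It gives $w_k\to_p\|\beta_k^*\|^{-\gamma}$ for $k\le k_0$, and $1/w_k=O_p(n^{-\gamma/2})$ for $k>k_0$. Put

$$\ell_n=n^{-1/2-\gamma/4},\qquad \nu=(g^T\Sigma_a^{-1}g)^{1/2}/f(0).$$

**Lemma 2.** *Let $\lambda_n\ge0$ be any random sequence, let $\check\beta$ minimize $Q_{\lambda_n}$, and put $\delta=\check\beta-\beta^*$. Then $\lambda_n\to_p0$ if and only if $\delta\to_p0$. In that case:*

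*(i) $\delta=O_p(n^{-1/2}+\lambda_n)$ and $\lambda_n=O_p(n^{-1/2}+\|\delta\|)$.*

*(ii) $P(\lambda_n\ge\ell_n,\ \check\beta_b\ne0)\to0$.*

*(iii) On $\{\check\beta_b=0\}$, we have $\delta_a=U_n-\nu\lambda_ne+o_p(n^{-1/2}+\lambda_n)$.*

*(iv) If $\check\beta$ has the oracle property, then $\sqrt n\lambda_n\to_p0$.*

*Proof.* Suppose that $\lambda_n\to_p0$. The inequality $Q_{\lambda_n}(\check\beta)\le Q_{\lambda_n}(\beta^*)$ bounds the excess absolute loss of $\check\beta$ by $o_p(n)$, so $\delta\to_p0$ by (13). The same inequality bounds this excess by $2n\lambda_n\sum_{k\le k_0}w_k\|\delta_k\|$. By (12),

$$f(0)\delta^T\Sigma\delta\le\Big(\Big\|\frac1n\sum_ix_i\operatorname{sgn}\varepsilon_i\Big\|+O_p(\lambda_n)\Big)\|\delta\|+o_p(n^{-1}+\|\delta\|^2). \tag{14}$$

This gives the first bound in (i).

Now suppose that $\delta\to_p0$. By optimality there are $z_i\in[-1,1]$, equal to the signs of the nonzero residuals, such that $H=(2n)^{-1}\sum_ix_iz_i$ satisfies

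$$H_k=\lambda_nw_k\check\beta_k/\|\check\beta_k\|\quad\text{whenever }\check\beta_k\ne0. \tag{15}$$

Almost surely no fit has more than $p$ zero residuals. Indeed, any $p+1$ rows satisfy a nontrivial linear relation, and the corresponding errors satisfy that relation with probability zero. Also $\max_i\|x_i\|=o_p(\sqrt n)$. Thus (11) gives

$$H=\frac1{2n}\sum_ix_i\operatorname{sgn}\varepsilon_i-f(0)\Sigma\delta+o_p(n^{-1/2}+\|\delta\|). \tag{16}$$

Equation (15) for $k=1$ now yields the second bound in (i), and hence $\lambda_n\to_p0$.

If an irrelevant group is nonzero, then (15), (16) and (i) give $\lambda_n=O_p\{n^{-\gamma/2}(n^{-1/2}+\lambda_n)\}$. On $\{\lambda_n\ge\ell_n\}$ the right side is $o_p(\lambda_n)$, which proves (ii).

For the relevant groups, (15) gives $H_a=\lambda_n\{g+o_p(1)\}$. Solving (16) for $\delta_a$ when $\delta_b=0$ proves (iii).

For (iv), put $A_n=\sqrt n\langle e,U_n\rangle$ and $\zeta_n=\nu\sqrt n\lambda_n\ge0$. By (i), (iii) and the oracle property, both $A_n$ and $A_n-\zeta_n$ converge to $N(0,\tau^2)$. The nonnegative variable $\arctan A_n-\arctan(A_n-\zeta_n)$ therefore has expectation tending to zero. Since $A_n$ is tight, $\zeta_n\to_p0$. ∎

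Differentiating the norms in (2) gives, for any random $\delta\to_p0$,

$$df(\beta^*+\delta)=D_n+d^T\delta_a+o_p(\|d\|\,\|\delta\|)+df_b. \tag{17}$$

Here $D_n=df(\beta^*)\to_pp_0$. The contribution $df_b$ of the irrelevant groups is zero if $\delta_b=0$ and at least one otherwise. When $d=0$ the remainder vanishes with probability tending to one.

The last lemma is a version of the classical weak law for heavy-tailed sums.

**Lemma 3.** *Let $Y_i\ge0$ be iid. Let $u_n>0$, with $u_n/n^\alpha$ eventually nondecreasing for some $\alpha>1$.*

*(i) If $nP(Y>u_n)\to0$, then $\sum_{i\le n}Y_i/u_n\to_p0$.*

*(ii) Otherwise, $\limsup_nP(\sum_{i\le n}Y_i>Mu_n)>0$ for every $M$.*

*(iii) If $nP(Y>u_n)\to\infty$, then $\sum_{i\le n}Y_i/u_n\to_p\infty$.*

*Proof.* For (i), with probability tending to one no summand exceeds $u_n$. Given $\eta>0$, choose $N$ beyond which the monotonicity holds and $kP(Y>u_k)\le\eta$. Split the range of $Y$ at the points $u_{n_j}$, where $n_j=\lceil n2^{-j}\rceil$. This gives

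$$\frac n{u_n}E\big(YI\{Y\le u_n\}\big)\le\frac{nu_{2N}}{u_n}+2\eta\sum_{j:\,n_{j+1}\ge N}(n_j/n)^{\alpha-1}\le o(1)+C\eta.$$

Markov's inequality proves (i).

Next take an integer $R\ge\max(M,1)$. For large $n$ and $Rn\le n'<R(n+1)$, we have $u_{n'}\ge Mu_n$. Hence

$$nP(Y>Mu_n)\ge n'P(Y>u_{n'})/(2R).$$

Both (ii) and (iii) now follow from $P(\max_{i\le n}Y_i>v)\ge1-\exp\{-nP(Y>v)\}$. ∎

### 6.2 Proof of Theorem 1

We treat both kinds of rule together. For an admissible fit, set $J=1$ and $I_1=\{1,\dots,n\}$, and let $\hat\beta^{(1)}(\lambda)$ be the full-sample fit. Let $\hat\lambda$ be a value at which $\hat\beta$ minimizes (1), the fit at $\hat\lambda$ being $\hat\beta$ itself. In both cases put

$$\delta^{(j)}(\lambda)=\hat\beta^{(j)}(\lambda)-\beta^*,\qquad \mathcal L(\lambda)=\sum_j\sum_{i\in I_j}\big\{\rho(\varepsilon_i-x_i^T\delta^{(j)}(\lambda))-\rho(\varepsilon_i)\big\}.$$

Write $T^{(j)}=\sum_{i\in I_j}x_i\psi(\varepsilon_i)$ and $\bar e=(e^T,0)^T\in\mathbb R^p$. Lemma 1 applies to each fold, and Lemma 2 applies to each training sample. By convexity,

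$$\mathcal L(\hat\lambda)\ge-\sum_j\|T^{(j)}\|\,\|\delta^{(j)}(\hat\lambda)\|. \tag{18}$$

*Part (a).* The variables $\xi_i=\bar e^Tx_i$ have mean zero and variance one. If $\sum_iv_i^2=1$, the Marcinkiewicz–Zygmund inequality and concavity of the square root give

$$E\Big|\sum_iv_i\xi_i\Big|\ge cE\Big(\sum_iv_i^2\xi_i^2\Big)^{1/2}\ge cE|\xi_1|.$$

The negative part of the sum has half this absolute mean and has second moment at most one. The Paley–Zygmund inequality therefore gives a constant $c_*>0$ such that

$$P\Big(\bar e^TT_n\le-c_*\big\{\textstyle\sum_i\psi(\varepsilon_i)^2\big\}^{1/2}\,\Big|\,\boldsymbol\varepsilon\Big)\ge c_*. \tag{19}$$

Suppose that $r_n/a_n$ is not tight. Along a subsequence there are $M_n\to\infty$, with $M_na_n\to0$, such that $P(r_n>M_n^2a_n)$ stays away from zero. On this event $\sum_i\psi(\varepsilon_i)^2=n^2r_n^2-n\ge n^2r_n^2/4$ for large $n$. By (19), the probability of

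$$E_n=\{r_n>M_n^2a_n,\ \ \bar e^TT_n\le-c_*nr_n/2\}$$

also stays away from zero.

Lemma 2(i) gives $\hat\lambda=O_p(a_n)$, and then $\delta^{(j)}(\hat\lambda)=O_p(a_n)$. By (8) and (18), $\mathcal L(\hat\lambda)\ge-O_p(nr_na_n)$.

Choose $\lambda'\in G_n$ with $t=\nu\lambda'\in[M_na_n,C_0M_na_n]$. By Lemma 2, the fits at $\lambda'$ have no irrelevant groups and satisfy $\delta^{(j)}(\lambda')=-t\{\bar e+o_p(1)\}$. Thus (12) gives

$$\mathcal L(\lambda')=t\,\bar e^TT_n+o_p(nr_nt)+O_p(nt^2).$$

On $E_n$ we have $t\le C_0r_n/M_n$ and $a_n\le t/M_n$, so

$$\mathcal L(\lambda')-\mathcal L(\hat\lambda)\le-nr_nt\{c_*/2-o_p(1)\}.$$

This contradicts the definition of cross-validation. In the admissible case, (17) also gives

$$df(\hat\beta(\lambda'))-df(\hat\beta)\le-\kappa t+o_p(\|d\|t).$$

Under (M) this is nonpositive with probability tending to one, contradicting admissibility.

*Part (b).* Suppose that the oracle property holds. Part (a) gives $s_n=O_p(1)$, so $E\psi(\varepsilon)^2<\infty$ by the strong law. Lemma 2(iv) gives $\sqrt n\hat\lambda\to_p0$.

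Put $S^{(j)}=\sum_{i\in I_j}x_i\operatorname{sgn}\varepsilon_i$. The vectors $n^{-1/2}(S^{(j)},T^{(j)})$ have independent normal limits with covariance $J^{-1}\Gamma\otimes\Sigma$, where $\Gamma$ is the second-moment matrix of $(\operatorname{sgn}\varepsilon,\psi(\varepsilon))$. Since $\rho$ is mismatched, $\Gamma$ is nonsingular. Hence, for every fixed $M>0$, the event

$$E_n'=\big\{\|n^{-1/2}S^{(j)}\|<1\ \text{ and }\ \|n^{-1/2}T^{(j)}+M\bar e\|<1\ \text{ for all }j\big\}$$

has positive limiting probability.

Fix $t_0\ge\nu$, and choose $\lambda'\in G_n$ with $t=\nu\sqrt n\lambda'\in[t_0,C_0t_0]$. On $E_n'$, inequality (14) and Lemma 2(ii)–(iii) give

$$\|\sqrt n\,\delta^{(j)}(\hat\lambda)\|\le C+o_p(1),\qquad\|\sqrt n\,\delta^{(j)}(\lambda')+t\bar e\|\le C+o_p(1).$$

Here and in the next display, $C$ does not depend on $M$ or $t_0$. By (12) and (18), on $E_n'$,

$$\mathcal L(\lambda')-\mathcal L(\hat\lambda)\le-Mt_0\|e\|^2+C(M+1+t_0^2)+o_p(1).$$

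Take $t_0$ with $t_0\|e\|^2\ge C+1$, and then $M>C(1+t_0^2)+1$. The right side is at most $-1+o_p(1)$, which contradicts cross-validation. In the admissible case, Lemma 2(iii) and (17) give

$$df(\hat\beta(\lambda'))-df(\hat\beta)=n^{-1/2}\{-\kappa t+o_p(\|d\|)\},$$

so (M) again gives a contradiction.

Finally, let $\rho(u)=u^2$. The least squares error is $(\sum_ix_ix_i^T)^{-1}T_n/2=O_p(r_n)$. Taking $a_n=n^{-1/2}$ in (a) forces $E\varepsilon^2<\infty$. A consistent estimator is $O_p(a_n)$ for some $a_n\to0$, so consistency forces $r_n\to_p0$. Then $\max_i|\varepsilon_i|/n\to_p0$, which implies $tP(|\varepsilon|>t)\to0$. ∎

### 6.3 Proof of Theorem 2

Let $\beta^0=\hat\beta(\ell_n)$. By Lemma 2, (8), (12) and (17), it has no irrelevant groups with probability tending to one, and

$$L(\beta^0)=L^*+O_p(s_n),\qquad df(\beta^0)=p_0+o_p(1). \tag{20}$$

These facts need no condition on $r_n$ or $\theta_n$.

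Comparing the criterion at $\hat\beta$ and $\beta^0$ gives $L(\hat\beta)-L^*\le o_p(n)$. Since $T_n/n\to_p0$, (13) shows that $\hat\beta$ is consistent. Its tuning parameter therefore satisfies $\hat\lambda\to_p0$.

By Lemma 2(ii), it remains to exclude the event $\{\hat\lambda<\ell_n,\ \hat\beta_b\neq0\}$. On this event $\hat\beta-\beta^*=O_p(n^{-1/2})$. By (12) and (17), the criterion at $\hat\beta$ then exceeds that at $\beta^0$ by at least $\theta_n\{1-o_p(1)\}-O_p(s_n)$. This is positive with probability tending to one, so $\hat\beta$ is selection consistent.

Now consider any fit with random $\lambda\to_p0$ and no irrelevant groups, and put $t=\nu\lambda$. Insert Lemma 2(iii) into (12) and (17), using $V_n=O_p(r_n)$ and $q_n\ge n^{-1/2}$. The result is

$$\frac{L+\theta_n\,df}{n}=\Phi_n+\frac h2(t^2-2t\Delta_n)+o_p\{(n^{-1/2}+t)(q_n+t)\}, \tag{21}$$

where $\Phi_n$ does not depend on the fit. Note that $\Delta_n=O_p(q_n)$ and $q_n\to_p0$.

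Apply (21) at $\hat t=\nu\hat\lambda$ and at $t'=(\Delta_n)_++\nu\ell_n$. The fit at $t'$ has no irrelevant groups, by Lemma 2(ii). For $t\ge0$, the function $t^2-2t\Delta_n$ exceeds its value at $(\Delta_n)_+$ by at least $\{t-(\Delta_n)_+\}^2$. Since $\ell_n/q_n\to0$, optimality gives

$$\{\hat t-(\Delta_n)_+\}^2\le o_p(q_n^2+\hat t^2).$$

Hence $\hat t=(\Delta_n)_++o_p(q_n)$, and Lemma 2(iii) gives (5).

On $\{\Delta_n\le-\eta q_n\}$ we have $t'=\nu\ell_n=o(n^{-1/2})$, and the same comparison gives

$$\hat t(\hat t+2\eta q_n)\le o_p\{(n^{-1/2}+\hat t)(q_n+\hat t)\}.$$

Dividing by $q_n+\hat t$ shows that $\hat t=o_p(n^{-1/2})$ on this event. Lemma 2(iii) completes the proof. ∎

### 6.4 Proof of Theorem 3

*Reduction to (3).* By concavity of the logarithm,

$$\log L(\beta)-\log L(\hat\beta)\le\{L(\beta)-L(\hat\beta)\}/L(\hat\beta).$$

A minimizer $\hat\beta$ of (4) therefore also minimizes (3) with $\theta_n=c_nL(\hat\beta)/n$.

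Every point of the path has absolute loss at most that of the zero vector. By (13) for the absolute loss, the path lies in a fixed ball with probability tending to one. By (9), uniformly over the path,

$$L(\beta)\ge L^*-C\|T_n\|,\qquad L(0)\le L^*+C(\|T_n\|+n). \tag{22}$$

Now $L^*/n\to E\rho(\varepsilon)\in(0,\infty]$ almost surely. By (8) and (10),

$$s_n^2=O_p(L^*/n),\qquad T_n=O_p(\sqrt{L^*})=o_p(L^*). \tag{23}$$

Thus $L(\hat\beta)\ge L^*\{1-o_p(1)\}$. Comparison with $\beta^0$ in (4), using (20) and $c_n/n\to0$, gives the matching upper bound. Therefore

$$\theta_n=\{1+o_p(1)\}\,c_nL^*/n. \tag{24}$$

*Sufficiency.* Condition (ii) and Lemma 3 give $c_nL^*/n^2\to_p0$. By (23) and (24), $\theta_n/n\to_p0$ and $r_n\to_p0$. Condition (i) gives $c_n\sqrt{L^*/n}\to_p\infty$, so $\theta_n/s_n\to_p\infty$. Theorem 2 applies.

*Necessity of (ii).* By (22) and (23), with probability tending to one,

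$$\log L(0)-\log L(\beta)\le C(\|T_n\|+n)/L^*$$

throughout the path. Suppose that $L^*>Mn^2/c_n$ and $\|T_n\|\le M^{1/4}\sqrt{L^*}$. Then the right side is at most

$$C\big(M^{-1/4}\sqrt{c_n}+c_n/M\big)/n,$$

which is less than $c_n/n$ when $M$ is large. Every nonzero fit has $df\ge1$, so $\hat\beta=0$ in this case.

On $\{L^*>Mn^2/c_n\}$, (8), (10) and Chebyshev's inequality show that the bound on $T_n$ has conditional probability at least $1-CM^{-1/2}$, given the errors. Hence, for every large fixed $M$,

$$P(\hat\beta=0)\ge(1-CM^{-1/2})\,P(L^*>Mn^2/c_n)-o(1).$$

Lemma 3(ii) now proves necessity, and Lemma 3(iii) proves the last assertion of the theorem.

*Necessity of (i).* If (i) fails, then $E\psi(\varepsilon)^2<\infty$ and $\theta_n$ converges in probability to a finite constant. Let $\tilde U_n,\tilde V_n\in\mathbb R^p$ be defined as $U_n,V_n$, but using all predictors.

The estimator $\tilde\beta$ is on the path and has $df\le p$. Hence $L(\hat\beta)\le L(\tilde\beta)+p\theta_n=L^*+O_p(1)$. By (13) and (12), $\hat\delta=\hat\beta-\beta^*=O_p(n^{-1/2})$. Completing the square in (12) gives

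$$n\|\hat\delta-\tilde V_n\|^2\le C\big(n\|\tilde U_n-\tilde V_n\|^2+1\big)+o_p(1).$$

If $\hat\beta_b=0$, the left side is at least $n\|\tilde V_{n,b}\|^2$. However, the event

$$\{n\|\tilde U_n-\tilde V_n\|^2<1,\ \ n\|\tilde V_{n,b}\|^2>2C+1\}$$

has positive limiting probability. For mismatched $\rho$ this is because the joint normal limit is nondegenerate. For the absolute loss it is because $\tilde U_n=\tilde V_n$ and their common limit is nondegenerate. Selection is therefore not consistent. ∎

### 6.5 Proof of Proposition 1

A point $\beta$ of the path satisfies $\sum_i|y_i-x_i^T\beta|\le\sum_i|y_i|$. The triangle inequality gives

$$\sum_{i\ge2}|x_i^T\beta|-|x_1^T\beta|\le2\sum_{i\ge2}|y_i|.$$

By hypothesis and compactness of the unit sphere, the left side is at least $c\|\beta\|$. So the path lies in a ball that does not depend on $y_1$. As $|y_1|\to\infty$, the ratio $L(\beta)/L(0)$ tends to one uniformly on this ball. Every nonzero fit pays a penalty of at least $(\log n)/n$, so zero is eventually the unique minimizer. ∎

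### 6.6 Proof of Theorem 4

In both parts, conditions (i) and (ii) of Theorem 3 hold. As shown in its proof, Theorem 2 applies with $\theta_n$ given by (24).

*Part (a).* Here $\theta_n=O_p(\log n)$ and $q_n=O_p(n^{-1/2})$. The central limit theorem gives $\sqrt n(U_n,V_n)\to_d(U,V)$, so (5) gives the limit $W$.

Put $A=\langle e,U\rangle$ and $B=\langle e,V\rangle$. Then $A\sim N(0,\tau^2)$, $B\sim N(0,\sigma^2)$ and $A-B\sim N(0,\omega^2)$. Continuity of $F$ gives $\omega>0$, and the formula for $EW$ follows. Also

$$W=(U-Ae)+\min(A,B)\,e.$$

The two terms are orthogonal for $\langle\cdot,\cdot\rangle$, and the first has expected squared length $(p_0-1)\tau^2$.

For the second term we use a classical symmetry (compare Roberts, 1966). The variables $|\min(A,B)|$ and $|\max(A,B)|$ have the same law, and they are a rearrangement of $|A|$ and $|B|$. Their common law is therefore the equal mixture of the laws of $|A|$ and $|B|$. This proves the remaining claims.

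*Part (b).* Lemma 3 with $u_n=n^2/\log^2n$ gives $\|\boldsymbol\varepsilon\|(\log n)/n\to_p0$. Hence $\theta_n/n=o_p(\|\boldsymbol\varepsilon\|/n)$. Infinite variance gives $\|\boldsymbol\varepsilon\|/\sqrt n\to\infty$ almost surely. With $Z_n=-\sum_i(e^Tx_{ia})\varepsilon_i/\|\boldsymbol\varepsilon\|$, it follows that

$$\Delta_n=\{Z_n+o_p(1)\}\|\boldsymbol\varepsilon\|/n,\qquad q_n=\{2+o_p(1)\}\|\boldsymbol\varepsilon\|/n.$$

Given the errors, $(\sqrt nU_n,Z_n)$ is normal. Its marginals are $N(0,\tau^2\Sigma_a^{-1})$ and $N(0,1)$, and its cross-covariance is $-\tau e\sum_i|\varepsilon_i|/(\sqrt n\|\boldsymbol\varepsilon\|)$. For every $M$, the Cauchy–Schwarz inequality gives

$$\frac{\sum_i|\varepsilon_i|}{\sqrt n\|\boldsymbol\varepsilon\|}\le\frac{M\sqrt n}{\|\boldsymbol\varepsilon\|}+\Big(\frac1n\sum_iI\{|\varepsilon_i|>M\}\Big)^{1/2}.$$

Letting $n$ and then $M$ grow shows that the cross-covariance vanishes. Thus $\sqrt nU_n$ and $Z_n$ are asymptotically independent.

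Take $E_n=\{Z_n<0\}$. On $\{Z_n<-\eta\}$, the last assertion of Theorem 2 gives $\hat\beta_a-\beta_a^*=U_n+o_p(n^{-1/2})$. Letting $\eta\downarrow0$ proves the first limit. Equation (5) gives

$$n(\hat\beta_a-\beta_a^*)/\|\boldsymbol\varepsilon\|=-(Z_n)_+e+o_p(1),$$

which proves the second. ∎

### 6.7 Proof of Theorem 5

For the absolute loss, $V_n=U_n$ almost surely and $s_n=\sqrt2$.

*Part (a).* By Theorem 3, the condition $nP(|\varepsilon|>n^2/c_n)\to0$ is necessary for the oracle property. It is also implied by either of the stated conditions, so we may assume it. Theorem 2 then gives, for $\kappa\ge0$,

$$\hat\beta_a-\beta_a^*=U_n-\frac{\kappa\theta_n}{nh}e+o_p\Big(n^{-1/2}+\frac{\|d\|\theta_n}n\Big). \tag{25}$$

If all relevant groups have size one, then $d=0$ and the oracle property follows.

Let $\kappa>0$. If $\theta_n/\sqrt n\to_p0$, then (25) gives the oracle property. Conversely, the oracle property implies $\hat\beta_a-\beta_a^*=U_n+o_p(n^{-1/2})$, by Lemma 2(iii)–(iv). Then (25) forces $\theta_n/\sqrt n\to_p0$. By (24) and Lemma 3 with $u_n=n^{3/2}/c_n$, this convergence is equivalent to $nP(|\varepsilon|>n^{3/2}/c_n)\to0$.

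*Part (b).* We have $\max_i|x_i^T(\tilde\beta-\beta^*)|=o_p(1)$. So $\hat\sigma$ differs by $o_p(1)$ from the sample median of the $|\varepsilon_i|$, and it lies in a fixed compact subset of $(0,\infty)$ with probability tending to one. Theorem 2 applies with $\theta_n=\hat\sigma\log n$. Since $\Delta_n=o_p(n^{-1/2})$ and $q_n=O_p(n^{-1/2})$, it gives selection consistency and $\hat\beta_a-\beta_a^*=U_n+o_p(n^{-1/2})$. ∎
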